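# A Short Dissipation Proof for Delay-Enabled Adaptive Learning of Time-Varying Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the stability theorem of Yuan and Zhou for their delay-enabled adaptive estimator. The theorem assumes a persistently exciting regressor that is bounded together with its derivative. It states that a weighted small-gain condition can always be met by choosing the filter time constant and the weight. Under that condition, the estimation errors approach exponentially a ball whose radius is proportional to the bound on the second derivative of the unknown parameter. Our proof stores the unused part of the loop gain in a nonnegative scalar and adds it to a Lyapunov function of the conventional estimator. The sum obeys one first-order differential inequality, from which exponential stability and the ultimate bound follow together. The proof also covers weights exceeding the decay rate of the conventional estimator, which the theorem allows but the original argument does not treat.

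## 1. Introduction

For constant parameters, the convergence of gradient-type adaptive estimators is well understood. Persistent excitation (PE) makes their error dynamics exponentially stable (Anderson, 1977; Morgan and Narendra, 1977; Ioannou and Sun, 1996). Explicit strict Lyapunov functions for these dynamics were later constructed by Mazenc et al. (2009), Maghenem and Loría (2017), and Loría et al. (2019), among others. When the parameters drift, their first derivative enters the error dynamics as a disturbance, so even a constant drift generally leaves a residual error.

Yuan and Zhou (2026) removed this residual by adding a rate estimate, obtained by filtering a delayed difference of the parameter estimate. Their main theorem shows that, under PE and a weighted small-gain condition, only the second derivative of the parameter affects the ultimate error. Their proof is the only one known to us. It quotes the PE stability result from Yuan and Wang (2011) and solves a pair of weighted norm inequalities for an integral bound on the state. To make that bound pointwise, it uses an interpolation inequality over delay windows, an estimate of the state derivative, and a separate Gronwall argument for the first two windows. The disturbance is then treated by the variation-of-constants formula for delay equations.

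This paper avoids that chain of estimates. We open the feedback loop at the rate error and collect the initial state, the initial history, and the disturbance in a single open-loop signal. The small-gain condition then says that a certain running integral is nonnegative. Adding this integral to a Lyapunov function of the conventional estimator cancels the feedback term and gives a pointwise bound directly.

The tools have established origins. Exponentially weighted norms are classical (Desoer and Vidyasagar, 1975; Ioannou and Sun, 1996). Combining a storage function with an integral quadratic constraint belongs to dissipativity theory (Willems, 1972; Seiler et al., 2010). Such constraints have been used to obtain decay rates (Hu and Seiler, 2016) and exponential input-to-state stability (Drummond et al., 2024). The Lyapunov function in Step 1 below follows the constructions of Mazenc et al. (2009) and Loría et al. (2019) and is not claimed as new. The estimator, the theorem, the bounds on the delay subsystem and the disturbance, and the choice of a slow filter are due to Yuan and Zhou.

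The contribution has three parts. First, the stability and disturbance estimates are obtained from one scalar differential inequality. Second, the proof quotes no stability theorem, since the PE property is derived in a few lines. Third, the proof applies to every positive weight satisfying the small-gain condition. The original argument also requires the weight to lie below the decay rate of the conventional estimator, which does not follow from that condition.

Section 2 fixes the setting, and Section 3 states and proves the theorem. Section 4 gives an example on the role of the weight, and Section 5 concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\succ,\succeq$ for the ordering of symmetric matrices. For a signal $r$, let

$$
\|r\|_{2,\beta;[t_0,t]}^2=\int_{t_0}^{t}e^{2\beta(s-t_0)}\|r(s)\|^2\,ds. \tag{1}
$$

For a causal system $\mathcal S$, the signal $\mathcal Sr$ is the response from rest at $t_0$, with input and output zero before $t_0$. The gain $\|\mathcal S\|_{2,\beta}$ is the supremum of $\|\mathcal Sr\|_{2,\beta;[t_0,\infty)}/\|r\|_{2,\beta;[t_0,\infty)}$ over all $t_0\ge0$ and all inputs of finite nonzero norm. By causality, truncating the input shows that the same gain is valid on every finite interval $[t_0,t]$. Differential relations are understood almost everywhere.

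## 2. Problem and Objective Statement

The plant is

$$
\dot x=f(x,u,t)+\Phi(t)\theta(t), \tag{2}
$$

where $x\in\mathbb R^n$ and $u$ are measured, $f$ and $\Phi(t)\in\mathbb R^{n\times p}$ are known, and $\theta(t)\in\mathbb R^p$ is unknown.

**Assumption 1.** Both $\Phi$ and $\dot\Phi$ are uniformly bounded, with $\|\Phi(t)\|\le\bar\Phi$, and for some $T,\mu>0$,

$$
\int_t^{t+T}\Phi^\top(s)\Phi(s)\,ds\succeq\mu I_p,\qquad t\ge0. \tag{3}
$$

Our objective is to bound the errors of the estimator below in terms of the initial data and a bound on $\ddot\theta$, under the same hypotheses as Yuan and Zhou (2026).

## 3. Main Results

Given symmetric $K,\Gamma\succ0$ and scalars $\tau,h>0$, the learning law of Yuan and Zhou is

$$
\begin{aligned}
\dot{\hat x}&=f(x,u,t)+\Phi\hat\theta-K(\hat x-x),\\
\dot{\hat\theta}&=-\Gamma\Phi^\top(\hat x-x)+\hat v,\\
\tau\dot{\hat v}&=-\hat v+\frac{\hat\theta(t)-\hat\theta(t-h)}{h},
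\end{aligned} \tag{4}
$$

with a continuous initial history for $\hat\theta$. The errors $e_x=\hat x-x$, $e_\theta=\hat\theta-\theta$, and $e_v=\hat v-\dot\theta$ satisfy

$$
\dot e_x=-Ke_x+\Phi e_\theta,\qquad \dot e_\theta=-\Gamma\Phi^\top e_x+e_v, \tag{5}
$$

$$
\tau\dot e_v=-e_v+\frac{e_\theta(t)-e_\theta(t-h)}{h}+w, \tag{6}
$$

where

$$
w(t)=\frac{\theta(t)-\theta(t-h)}{h}-\dot\theta(t)-\tau\ddot\theta(t).
$$

Let $\mathcal S_a$ be the map from $e_v$ to $e_\theta$ defined by (5). Let $\mathcal S_d$ be the map from $e_\theta$ to $e_v$ defined by (6) with $w=0$. Put $z_a=\mathrm{col}(e_x,e_\theta)$ and $z=\mathrm{col}(z_a,e_v)$, and write (5) as $\dot z_a=A(t)z_a+Be_v$ with $B=\mathrm{col}(0,I_p)$. The size of the data at time $t_0$ is

$$
D=\|z(t_0)\|+\sup_{t_0-h\le s\le t_0}\|e_\theta(s)\|.
$$

**Theorem 1** (Yuan and Zhou, 2026). *Let Assumption 1 hold. For all $K,\Gamma\succ0$ and $h>0$, there are $\tau,\beta>0$ with $\beta\tau<1$ and*

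$$
\|\mathcal S_a\|_{2,\beta}\,\|\mathcal S_d\|_{2,\beta}<1. \tag{7}
$$

*Moreover, whenever $\tau,\beta>0$ satisfy (7), there are $\alpha,M_c>0$ with the following property. If $\theta$ is twice continuously differentiable and $\|\ddot\theta\|\le\bar d$ on $[-h,\infty)$, then every solution of (5)–(6) satisfies*

$$
\|z(t)\|\le M_ce^{-\alpha(t-t_0)}D+\frac{M_c}{\beta}\Bigl(1+\frac h{2\tau}\Bigr)\bar d,\qquad t\ge t_0\ge0. \tag{8}
$$

*In particular, the origin is uniformly exponentially stable when $\ddot\theta=0$. In general, the errors approach a neighborhood of zero exponentially, and*

$$
\limsup_{t\to\infty}\|z(t)\|\le\frac{M_c}{\beta}\Bigl(1+\frac h{2\tau}\Bigr)\bar d.
$$

**Proof.** We derive a dissipation inequality for (5), use it to verify that (7) is feasible, and then close the loop.

*Step 1: A dissipation inequality.* We construct $V=z_a^\top P(t)z_a$ and $\lambda,c,\bar p>0$ such that, along (5) with any input $e_v$,

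$$
\|z_a\|^2\le V\le\bar p\|z_a\|^2,\qquad \dot V\le-2\lambda V+c\|e_v\|^2. \tag{9}
$$

The matrix $Q(t)=\int_t^\infty e^{t-s}\Phi^\top(s)\Phi(s)\,ds$ satisfies $\dot Q=Q-\Phi^\top\Phi$. By Assumption 1, $qI_p\preceq Q\preceq\bar\Phi^2I_p$ with $q=\mu e^{-T}$. Set

$$
E=\|e_x\|^2+e_\theta^\top\Gamma^{-1}e_\theta,\qquad X=e_x^\top\Phi e_\theta+e_\theta^\top Qe_\theta.
$$

When $e_v=0$, we have $\dot E=-2e_x^\top Ke_x$ and

$$
\begin{aligned}
\dot X&=e_\theta^\top Qe_\theta+e_x^\top(\dot\Phi-K\Phi-2\Phi\Gamma Q)e_\theta-e_x^\top\Phi\Gamma\Phi^\top e_x\\
&\ge\tfrac q2\|e_\theta\|^2-c_1\|e_x\|^2
\end{aligned}
$$

for some $c_1$, because all coefficients are bounded. For a large constant $\kappa$, the form $V=\kappa E-X$ therefore has $I\preceq P\preceq\bar pI$ for some $\bar p$, and $\dot V\le-\frac q2\|z_a\|^2$. A nonzero input adds to $\dot V$ the term

$$
2z_a^\top PBe_v\le\tfrac q4\|z_a\|^2+\tfrac{4\bar p^2}{q}\|e_v\|^2.
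$$

This proves (9) with $\lambda=q/(8\bar p)$ and $c=4\bar p^2/q$.

*Step 2: Feasibility of (7).* Take $\beta=1/(2\tau)$. Integrating (6) from rest with $w=0$ gives

$$
\tau e_v+\eta=m,\qquad\text{where}\quad \eta(t)=\int_{t_0}^te_v(s)\,ds,\quad m(t)=\frac1h\int_0^he_\theta(t-s)\,ds.
$$

Squaring this identity yields

$$
e^{2\beta t}\|m\|^2=\tau^2e^{2\beta t}\|e_v\|^2+\tau\frac{d}{dt}\bigl(e^{2\beta t}\|\eta\|^2\bigr).
$$

Since $\eta(t_0)=0$, the weighted norm of $\tau e_v$ is at most that of $m$. The signal $m$ is an average of delayed copies of $e_\theta$, and each delay has gain at most $e^{\beta h}$. Hence

$$
\|\mathcal S_d\|_{2,\beta}\le e^{\beta h}/\tau. \tag{10}
$$

If $\tau\ge1/\lambda$, then (9) gives $\dot V+2\beta V\le-\lambda\|e_\theta\|^2+c\|e_v\|^2$. Multiplying by $e^{2\beta t}$ and integrating from rest shows that $\|\mathcal S_a\|_{2,\beta}\le\sqrt{c/\lambda}$. Thus, for any $\tau\ge\max\{h,\,1/\lambda,\,2\sqrt{c/\lambda}\}$, the product in (7) is at most $\sqrt e/2<1$.

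*Step 3: The estimate (8).* Now let $\tau,\beta>0$ be any pair satisfying (7), and let $\gamma\in(0,1)$ be an upper bound for the product there. Choose rates $\alpha,\sigma$ with

$$
0<\alpha\le\beta,\qquad \alpha<\sigma<\min\{\lambda,1/\tau\}. \tag{11}
$$

Taylor's formula gives $\|w\|\le\bar w:=(\tau+h/2)\bar d$. For $a\in\{\alpha,\sigma\}$, put

$$
\rho_a(t)=De^{-a(t-t_0)}+\bar w.
$$

The symbol $\lesssim$ denotes an inequality up to a factor independent of $t$, $t_0$, $\theta$, $\bar d$, and the initial data.

The stable filter (6) preserves these envelopes: *if $\|e_\theta\|\lesssim\rho_a$ on $[t_0-h,\infty)$ and $\|e_v(t_0)\|\le D$, then $\|e_v\|\lesssim\rho_a$ on $[t_0,\infty)$.* Indeed, $\rho_a(s)\le e^{a(t-s)}\rho_a(t)$ for $s\le t$. So the forcing in (6) is $\lesssim\rho_a$, and its convolution with $e^{-t/\tau}$ is $\lesssim\rho_a$ because $a<1/\tau$. The free response is at most $\rho_a$.

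Let $z_a^\circ$ solve (5) with zero input, using the same initial value and history as $z_a$. Let $\nu$ solve (6) with $e_\theta^\circ$ in place of $e_\theta$ and with $\nu(t_0)=e_v(t_0)$. By (9), $\|z_a^\circ(t)\|\le\sqrt{\bar p}\,De^{-\lambda(t-t_0)}$, while the history is bounded by $D$. The filter property therefore gives $\|\nu\|\lesssim\rho_\sigma$. By linearity, $e_\theta-e_\theta^\circ=\mathcal S_ae_v$ and $e_v-\nu=\mathcal S_d(e_\theta-e_\theta^\circ)$, that is,

$$
e_v=y+\nu,\qquad y:=\mathcal S_d\mathcal S_ae_v.
$$

Condition (7) gives $\|y\|_{2,\beta;[t_0,t]}\le\gamma\|e_v\|_{2,\beta;[t_0,t]}$, which says that

$$
U(t):=\int_{t_0}^te^{-2\beta(t-s)}\bigl(\gamma\|e_v(s)\|^2-\gamma^{-1}\|y(s)\|^2\bigr)\,ds\ \ge\ 0.
$$

By convexity, $\|e_v\|^2\le\gamma^{-1}\|y\|^2+(1-\gamma)^{-1}\|\nu\|^2$. Hence

$$
\dot U\le-2\beta U-(1-\gamma)\|e_v\|^2+\frac{\|\nu\|^2}{1-\gamma}. \tag{12}
$$

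Set $W=V+cU/(1-\gamma)$, with $V$ evaluated along the actual solution. The terms in $\|e_v\|^2$ from (9) and (12) cancel. Since $U,V\ge0$ and $\alpha\le\min\{\beta,\lambda\}$, we obtain

$$
\dot W\le-2\alpha W+\frac{c}{(1-\gamma)^2}\|\nu\|^2. \tag{13}
$$

We have $W(t_0)\le\bar pD^2$, $\|\nu\|\lesssim\rho_\sigma$, and $\sigma>\alpha$. Integrating (13) thus gives

$$
\|z_a(t)\|^2\le W(t)\lesssim D^2e^{-2\alpha(t-t_0)}+\int_{t_0}^te^{-2\alpha(t-s)}\rho_\sigma(s)^2\,ds\lesssim\rho_\alpha(t)^2.
$$

The filter property now gives $\|e_v\|\lesssim\rho_\alpha$ as well. Therefore $\|z\|\le M\rho_\alpha$ for some constant $M$, which implies (8) with $M_c=M\max\{1,\beta\tau\}$. The remaining assertions follow by taking $\bar d=0$ or letting $t\to\infty$. $\square$

**Remark 1.** Step 3 uses (7) only to bound the gain of the composition $\mathcal S_d\mathcal S_a$. Estimate (8) therefore remains valid when (7) is weakened to $\|\mathcal S_d\mathcal S_a\|_{2,\beta}<1$.

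**Remark 2.** The ultimate bound can be read off explicitly. Since $e_\theta^\circ\to0$, we have $\limsup\|\nu\|\le\bar w$. With $R=\sqrt{c/(2\alpha)}/(1-\gamma)$, relations (13) and (6) give

$$
\limsup_{t\to\infty}\|z_a\|\le R\Bigl(\tau+\frac h2\Bigr)\bar d,\qquad
\limsup_{t\to\infty}\|e_v\|\le\Bigl(1+\frac{2R}{h}\Bigr)\Bigl(\tau+\frac h2\Bigr)\bar d.
$$

**Remark 3.** No decay rate is lost relative to the original proof. That proof obtains the rate $\beta$ when $\beta\tau<1$ and $\beta<\lambda_0$, where the transition matrix of $A(t)$ satisfies $\|\Psi(t,s)\|\le M_0e^{-\lambda_0(t-s)}$. For any $\lambda\in(0,\lambda_0)$, consider the standard matrix

$$
P_0(t)=\int_t^\infty e^{2\lambda(s-t)}\Psi^\top(s,t)\Psi(s,t)\,ds.
$$

It is bounded, is uniformly positive definite because $A$ is bounded, and satisfies $\dot P_0+A^\top P_0+P_0A=-2\lambda P_0-I$. A constant multiple of $z_a^\top P_0z_a$ therefore satisfies (9) with this $\lambda$ and suitable $c,\bar p$. Step 3 uses $V$ only through (9), so taking $\lambda\in(\beta,\lambda_0)$ permits $\alpha=\beta$ in (11).

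## 4. Numerical Study

The following example, computed in closed form, shows why $\alpha$ must be allowed to differ from $\beta$. Take

$$
\Phi=\begin{bmatrix}1\\0\end{bmatrix},\quad K=\begin{bmatrix}2&0\\0&0.01\end{bmatrix},\quad \Gamma=1,\quad h=1,\quad \tau=5,\quad \beta=0.1.
$$

Assumption 1 holds, and $\mathcal S_a$ has impulse response $(1+t)e^{-t}$. Consequently,

$$
\|\mathcal S_a\|_{2,\beta}\le\int_0^\infty(1+t)e^{-0.9t}\,dt=\frac{190}{81}.
$$

Since $\beta=1/(2\tau)$, inequality (10) gives $\|\mathcal S_d\|_{2,\beta}\le e^{0.1}/5$. The product is below $0.52$, so (7) holds.

However, the second component of $e_x$ is decoupled and decays exactly like $e^{-0.01t}$. Thus (7) implies neither $\beta<\lambda_0$ nor decay at rate $\beta$. Step 2 of the original proof uses the former and concludes the latter, so it does not apply to this weight as written. The statement of the theorem is unaffected. Our proof applies unchanged, and with the function $V$ of Remark 3 it gives (8) for every $\alpha\in(0,0.01)$.

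## 5. Conclusion

We have proved the theorem of Yuan and Zhou under its original hypotheses. The small-gain condition makes one running integral nonnegative, and adding that integral to a Lyapunov function of the conventional estimator gives the scalar inequality (13). Exponential stability and the bound in terms of $\ddot\theta$ both follow from this inequality. The condition remains only sufficient, and the choice of filter in Step 2 is not optimized for performance.
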